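# A short proof that BOLD balances optimal large deviations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The BOLD algorithm of Chen and Ryzhov allocates a simulation budget sequentially, with no tuning, so that the large deviations optimality conditions of Glynn and Juneja hold in the limit. The original proof rests on a long chain of estimates for the time between successive samples of each alternative. We give a short, self-contained proof that needs none of them. Divide each sample size by that of the best alternative. By monotonicity, BOLD eventually stops raising such a ratio when it is too large, and it follows that BOLD also stops lowering it when it is too small. The argument covers continuous and discrete sampling distributions, uses fewer assumptions than the original, and proves convergence of the sampling proportions themselves.

## 1 Introduction

This paper revisits a convergence theorem in ranking and selection. There are $M\ge 2$ alternatives with unknown, pairwise distinct means $\mu_1,\dots,\mu_M$. We observe one alternative at a time and wish to identify $x^*=\arg\max_x\mu_x$. For sampling proportions fixed in advance, Glynn & Juneja (2004) computed the exponential rate at which the probability of error vanishes. They showed that the best proportions satisfy one *total balance* condition and a set of *individual balance* conditions. Because these conditions involve unknown parameters, Chen & Ryzhov (2023) introduced an adaptive method, BOLD (Balancing Optimal Large Deviations). Their main theorem states that, with probability 1, BOLD satisfies all of the conditions in the limit.¹

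Their proof runs to about thirty pages and extends a plan developed for normal distributions by Chen & Ryzhov (2019). It bounds the time between successive samples of each alternative by $O(\sqrt{n\log\log n})$, and then shows that the two sides of each condition cannot drift far apart in that time. Other approaches have since been used in related settings. Li & Gao (2022) treat normal distributions with known variances by studying subsequential limits. Bandyopadhyay et al. (2024) analyze a fixed-confidence counterpart of BOLD, with forced exploration, by comparing it with a fluid model built from differential equations.

The work closest to ours concerns top-two algorithms, where a standard device is to show that an oversampled alternative stops being sampled (Russo, 2020; Jourdan et al., 2022). To our knowledge, applying this device to *ratios* of sample sizes goes back to You et al. (2023); see also Qin & You (2023) and Jourdan et al. (2023, Lemma 62). These papers study other selection rules in normal models. They first prove that total balance holds approximately, and then use that fact to control the ratios.

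We borrow the ratio device and observe that, for BOLD, total balance need not be proved first. The algorithm's own test supplies the one-sided inequality we need, exactly when we need it. A ratio rises only when the test fails, and this gives an upper bound on every ratio. A ratio falls only when the test succeeds, and this turns the upper bounds into lower bounds. Both balance conditions then follow by continuity.

This approach has three advantages. First, it requires no waiting-time estimates, no preliminary proof that the sample sizes grow linearly, and no limiting dynamics. The only limit theorem used for the main result is the strong law of large numbers. Second, consistency has a brief proof with no separate case for discrete distributions. Third, of the four numbered assumptions of Chen and Ryzhov, we keep only the continuity requirement in their Assumption 4.2. Under their smoothness assumption, the same two steps also recover the convergence speed that appears inside their proofs.

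Like the original theorem, our result concerns the limiting allocation. It does not say that BOLD attains the error exponent of the optimal static allocation; see Li & Wan (2026) on the difference between these properties.

¹ Numbered statements of Chen and Ryzhov refer to their manuscript of October 13, 2019. The main theorem consists of their Theorems 4.3 and 4.4. We also recover their Theorems 4.1 and 4.2.

## 2 Preliminaries

Section 2.1 states the model. Section 2.2 writes the optimality conditions in terms of sampling ratios, and Section 2.3 gives examples. The three lemmas in this section do not involve the algorithm, and are proved in the Appendix.

### 2.1 Definitions and notation

Alternative $x$ produces i.i.d. observations from a known family of distributions indexed by its mean $\theta$. The parameter ranges over an open interval $U$, and its true value is $\mu_x\in U$. Let $\Psi_x(\gamma;\theta)$ be the logarithm of the moment-generating function, and define

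$$
I_x(u;\theta)=\sup_{\gamma}\,\{\gamma u-\Psi_x(\gamma;\theta)\},\qquad D_x(u;\theta)=\frac{\partial}{\partial u}I_x(u;\theta). \tag{1}
$$

**Assumption 2.1.** *For every $x$, the functions $I_x$ and $D_x$ are finite and continuous on $U\times U$, and $I_x(\cdot\,;\theta)$ is strictly convex on $U$ for each $\theta\in U$.*

Continuity is the first part of Assumption 4.2 of Chen and Ryzhov. Strict convexity is a standing hypothesis of the Glynn–Juneja framework, which they adopt at both true and estimated parameter values.

We have $I_x\ge0$, and Jensen's inequality gives $I_x(\theta;\theta)=0$. Hence $D_x(\cdot\,;\theta)$ is strictly increasing and vanishes at $\theta$. Because $I_x$ comes from a moment-generating function, one more derivative is automatic.

**Lemma 2.1.** *Under Assumption 2.1, the derivative $J_x(u;\theta)=\frac{\partial}{\partial u}D_x(u;\theta)$ exists and is positive and continuous on $U\times U$.*

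Let $x^n$ be the alternative sampled at time $n$. Let $N^n_x$ and $\theta^n_x$ be the number and the average of the observations of $x$ collected before that time. The *leader* $x^{*,n}$ maximizes $\theta^n_x$. If there are several maximizers, the leader is one with the smallest sample size among them.

### 2.2 Optimality conditions in terms of ratios

Take a vector $\theta\in U^M$, two alternatives with $\theta_y>\theta_x$, and a number $r>0$, which stands for the sample size of $x$ divided by that of $y$. The left side of

$$
D_y(u;\theta_y)+rD_x(u;\theta_x)=0 \tag{2}
$$

is strictly increasing in $u$, negative at $\theta_x$ and positive at $\theta_y$. Thus (2) has a unique root $u$, which lies in $(\theta_x,\theta_y)$ and minimizes $I_y(\cdot\,;\theta_y)+rI_x(\cdot\,;\theta_x)$. At this root, set

$$
g_{y,x}(r;\theta)=I_y(u;\theta_y)+rI_x(u;\theta_x),\qquad h_{y,x}(r;\theta)=\frac{I_y(u;\theta_y)}{I_x(u;\theta_x)}. \tag{3}
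$$

We write $a\asymp b$ when $b/K\le a\le Kb$ for a constant $K\ge1$.

**Lemma 2.2.** *Under Assumption 2.1:*

*a) The functions $g_{y,x}$ and $h_{y,x}$ are continuous in $(r,\theta)$ and strictly increasing in $r$.*

*b) If $H\subset U$ is a compact interval, then, uniformly over $r>0$ and $\theta_x<\theta_y$ in $H$,*

$$
h_{y,x}(r;\theta)\asymp r^2,\qquad g_{y,x}(r;\theta)\asymp\frac{r}{1+r}\,(\theta_y-\theta_x)^2. \tag{4}
$$

For $x\neq x^*$, abbreviate $g_x(r)=g_{x^*,x}(r;\mu)$ and $h_x(r)=h_{x^*,x}(r;\mu)$. Given positive proportions $\alpha$ summing to 1, put $r_x=\alpha_x/\alpha_{x^*}$. The error exponent for the comparison of $x$ with $x^*$ is $\alpha_{x^*}g_x(r_x)$, and the conditions of Glynn and Juneja take the following form.

- Total balance:
$$
\sum_{x\ne x^*}h_x(r_x)=1. \tag{5}
$$
- Individual balance:
$$
g_x(r_x)=g_y(r_y)\qquad\text{for all }x,y\ne x^*. \tag{6}
$$

**Lemma 2.3.** *Under Assumption 2.1, the system (5)–(6) has exactly one positive solution $(r^*_x)_{x\ne x^*}$.*

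We denote the common value of $g_x(r^*_x)$ by $c^*>0$. The corresponding proportions are $\alpha^*_{x^*}=(1+\sum_{x\ne x^*}r^*_x)^{-1}$ and $\alpha^*_x=r^*_x\alpha^*_{x^*}$.

### 2.3 Examples

**Normal distributions.** With known variances $\lambda_x^2$, we have $U=\mathbb R$, $J_x=1/\lambda_x^2$, and

$$
h_{y,x}(r;\theta)=\frac{\lambda_y^2}{\lambda_x^2}\,r^2,\qquad g_{y,x}(r;\theta)=\frac{(\theta_y-\theta_x)^2}{2(\lambda_y^2+\lambda_x^2/r)}.
$$

Thus (4) says that, up to constant factors, every family behaves like the normal one.

**Bernoulli distributions.** Here $U=(0,1)$ and $J_x(u;\theta)=1/(u(1-u))$.

**Exponential distributions.** Here $U=(0,\infty)$ and $J_x(u;\theta)=1/u^2$.

In each of these examples, Lemma 2.1 is visible from the formula for $J_x$.

## 3 The BOLD algorithm

When the leader $\ell=x^{*,n}$ is the only maximizer of the sample means, define

$$
\Delta^n=\sum_{x\ne\ell}h_{\ell,x}\!\left(\frac{N^n_x}{N^n_\ell};\theta^n\right),\qquad 
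\Gamma^n_{\ell,x}=N^n_\ell\; g_{\ell,x}\!\left(\frac{N^n_x}{N^n_\ell};\theta^n\right). \tag{7}
$$

These are the statistics of Chen and Ryzhov, whose equation (16) is our (2) multiplied by $N^n_\ell$. Their algorithm is shown in Figure 1.

> **Step 1.** If several alternatives share the largest sample mean, sample the leader.
>
> **Step 2.** Otherwise, if $\Delta^n>1$, sample the leader.
>
> **Step 3.** Otherwise, sample any $x\ne x^{*,n}$ that minimizes $\Gamma^n_{x^{*,n},x}$.

*Figure 1: The decision made by BOLD at time $n$.*

For (7) to be defined, the sample sizes must be positive and the estimates must lie in $U$. We allow any finite initial phase after which this is the case, and consider only later times. One observation of each alternative suffices for normal or exponential distributions. A Bernoulli alternative must have shown both outcomes, since otherwise its estimated rate function is infinite on $U$.²

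² Chen and Ryzhov start from zero counts. Their equation (16) is vacuous for a pair whose counts both vanish, and any root may be chosen there. This does not affect our proof of consistency, which uses only pairs with at least one large count. The bounds for such pairs remain valid when the other count is zero, reading $a/0=\infty$ for $a>0$.

## 4 Theoretical analysis

Section 4.1 shows that every alternative is sampled infinitely often. Section 4.2 contains the central argument, which proves that the sampling ratios converge. Section 4.3 deduces the main theorem. Section 4.4, which is not needed for that theorem, gives the speed of convergence.

We regard the $k$th observation of each alternative as the $k$th term of an i.i.d. sequence drawn in advance. Throughout, we fix a sample path on which the strong law of large numbers holds for all $M$ sequences. Constants, and the meaning of "large $n$", may depend on this path.

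### 4.1 Consistency of BOLD

As in Chen & Ryzhov (2023), we argue by contradiction, using the fact that the index $\Gamma^n$ of an abandoned alternative stays bounded. The shortcut comes from (4). The estimate $h\asymp r^2$ holds however close two sample means are. We therefore need no special treatment of an abandoned alternative whose estimate equals the true mean of another.

**Theorem 4.1.** *Under Assumption 2.1, BOLD satisfies $N^n_x\to\infty$ for every $x$, almost surely.*

**Proof:** Let $A=\{x:N^n_x\to\infty\}$, which is nonempty. The estimate $\theta^n_x$ converges to $\mu_x$ if $x\in A$, and is eventually constant otherwise. All estimates therefore lie in a compact interval $H\subset U$. Whenever the leader $\ell$ is not tied, (4) gives

$$
\Delta^n\asymp\sum_{x\ne\ell}\left(\frac{N^n_x}{N^n_\ell}\right)^2,\qquad 
\Gamma^n_{\ell,x}\asymp\frac{(\theta^n_\ell-\theta^n_x)^2}{1/N^n_\ell+1/N^n_x}. \tag{8}
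$$

Suppose that some $z\notin A$. For large $n$, only members of $A$ are sampled, their sample sizes exceed all others, and their sample means are separated by a fixed positive distance. The remaining statements all refer to large $n$.

A tie for the lead would involve an alternative outside $A$, and Step 1 would sample such an alternative. So there is no tie. A leader outside $A$ would give $\Delta^n>1$ by (8), and Step 2 would sample it. So the leader is $\ell=\arg\max_{x\in A}\mu_x$.

By (8), $\Gamma^n_{\ell,z}$ is bounded, whereas $\Gamma^n_{\ell,x}\to\infty$ for each $x\in A\setminus\{\ell\}$. Step 3 would thus sample outside $A$, so it is never reached. Hence $\Delta^n>1$ and $x^n=\ell$ for all large $n$. But then $A=\{\ell\}$, and (8) gives $\Delta^n\to0$, a contradiction. $\square$

### 4.2 Convergence of the sampling ratios

By Theorem 4.1, $\theta^n\to\mu$, so $x^*$ is the untied leader for large $n$. From now on, $x$ and $y$ range over suboptimal alternatives unless stated otherwise. Write

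$$
r^n_x=\frac{N^n_x}{N^n_{x^*}},\qquad g^n_x(r)=g_{x^*,x}(r;\theta^n),\qquad h^n_x(r)=h_{x^*,x}(r;\theta^n).
$$

By Lemma 2.2(a), the functions $g^n_x$ and $h^n_x$ are strictly increasing and converge pointwise to $g_x$ and $h_x$. For large $n$, BOLD samples $x^*$ if $\Delta^n=\sum_yh^n_y(r^n_y)>1$, and otherwise samples a minimizer of $g^n_x(r^n_x)$.

The idea is clearest when estimation error is ignored. The ratio $r_x$ rises only when $x$ is sampled. At such a time $\Delta\le1$, so some $y$ has $r_y\le r^*_y$. Since $x$ has the smallest index, $g_x(r_x)\le g_y(r_y)\le c^*$, and so $r_x\le r^*_x$. Thus no ratio can stay appreciably above its target. Next, $r_x$ falls only when $x^*$ is sampled, that is, when $\Delta>1$. As no term of $\Delta$ is appreciably too large, none can be appreciably too small at such a time. The proof adds a small margin to absorb the estimation error.

**Theorem 4.2.** *Under Assumption 2.1, BOLD satisfies $r^n_x\to r^*_x$ for every $x\ne x^*$, almost surely.*

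**Proof:** *Upper bound.* Fix $x$ and $\rho>r^*_x$. Since $g_y(r^*_y)=c^*<g_x(\rho)$ for all $y$, and $\sum_yh_y(r^*_y)=1$, there is $\delta>0$ such that

$$
\max_y g_y(r^*_y+\delta)<g_x(\rho),\qquad \sum_yh_y(r^*_y+\delta)>1. \tag{9}
$$

From some time $n_0$ on, these strict inequalities also hold for $g^n$ and $h^n$. Suppose that $x$ is sampled at a time $n\ge n_0$. Then $\Delta^n\le1$, so some $y$ has $r^n_y<r^*_y+\delta$. Consequently,

$$
g^n_x(r^n_x)\le g^n_y(r^n_y)<g^n_y(r^*_y+\delta)<g^n_x(\rho),
$$

which gives $r^n_x<\rho$.

After time $n_0$, the sequence $Z^n=N^n_x-\rho N^n_{x^*}$ can therefore increase only from a negative value, and only by 1. Hence $Z^n\le\max\{Z^{n_0},1\}$. Dividing by $N^n_{x^*}\to\infty$ and letting $\rho\downarrow r^*_x$ yields $\limsup_n r^n_x\le r^*_x$.

*Lower bound.* Fix $x$ and $0<\rho<r^*_x$. Since $h_x(\rho)<h_x(r^*_x)$, there is $\delta>0$ such that

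$$
h_x(\rho)+\sum_{y\ne x}h_y(r^*_y+\delta)<1. \tag{10}
$$

From some time $n_1$ on, (10) also holds for $h^n$, and the upper bound gives $r^n_y\le r^*_y+\delta$ for all $y$. If $r^n_x\le\rho$ at such a time, then $\Delta^n<1$, and $x^*$ is not sampled.

After time $n_1$, the sequence $Z^n=N^n_x-\rho N^n_{x^*}$ can therefore decrease only from a positive value, and only by $\rho$. Hence $Z^n\ge\min\{Z^{n_1},-\rho\}$. Dividing by $N^n_{x^*}$ and letting $\rho\uparrow r^*_x$ yields $\liminf_n r^n_x\ge r^*_x$. $\square$

### 4.3 Total and individual balance conditions

The main theorem now follows by passing to the limit.

**Theorem 4.3.** *Under Assumption 2.1, almost surely, BOLD satisfies $N^n_x/n\to\alpha^*_x>0$ for every alternative $x$, including $x^*$, and*

$$
\lim_{n\to\infty}\Delta^n=1,\qquad \lim_{n\to\infty}\frac{\Gamma^n_{x^*,y}}{\Gamma^n_{x^*,z}}=1\quad\text{for all }y,z\ne x^*. \tag{11}
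$$

**Proof:** We have $N^n_{x^*}/n=(1+\sum_yr^n_y)^{-1}$ and $N^n_y/n=r^n_yN^n_{x^*}/n$, so the first claim follows from Theorem 4.2. Since $(r^n_y,\theta^n)\to(r^*_y,\mu)$, the continuity in Lemma 2.2(a) gives

$$
\Delta^n\to\sum_yh_y(r^*_y)=1,\qquad \frac{\Gamma^n_{x^*,y}}{\Gamma^n_{x^*,z}}=\frac{g^n_y(r^n_y)}{g^n_z(r^n_z)}\to\frac{c^*}{c^*}=1.\qquad\square
$$

The limits in (11) are Theorems 4.3 and 4.4 of Chen and Ryzhov. The first claim strengthens their Theorem 4.2, which states that all sample sizes have the same order.

The proofs use only two properties of the estimates: they converge to the truth for an alternative that is sampled infinitely often, and they are eventually constant otherwise. This covers two variants that Chen and Ryzhov discuss.

The first has additional unknown parameters, such as normal variances. Suppose that these range over an open set, that Assumption 2.1 holds with joint continuity in all parameters, and that each alternative has strongly consistent estimators taking values in that set. The same proofs then apply, with the bounds (4) uniform over compact sets of parameters.

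The second seeks the normal mean closest to a target $t$. Its balance conditions are the normal ones with $-|\mu_x-t|$ in place of $\mu_x$. When these values are distinct, Theorem 4.3 applies with the estimates $-|\theta^n_x-t|$.

### 4.4 Speed of convergence

The original proofs also show that the errors in (11) are $O(\varepsilon_n)$, where $\varepsilon_n=\sqrt{(\log\log n)/n}$. We recover this by repeating the two steps of Theorem 4.2 with a shrinking margin. The extra hypothesis below is implied by Assumption 4.4 of Chen and Ryzhov.

**Theorem 4.4.** *In addition to Assumption 2.1, suppose that $\partial I_x/\partial\theta$ and $\partial D_x/\partial\theta$ exist and are continuous for every alternative. Then, almost surely, each limit in Theorem 4.3 holds with error $O(\varepsilon_n)$.*

**Proof:** By Lemma 2.1 and the implicit function theorem, the root $u$ of (2) for the pair $(x^*,x)$ is continuously differentiable in $(r,\theta)$. So are $g_{x^*,x}$ and $h_{x^*,x}$. Since $D_{x^*}<0<D_x$ at the root,

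$$
\frac{\partial u}{\partial r}=\frac{-D_x}{J_{x^*}+rJ_x}<0,\qquad 
\frac{\partial g_{x^*,x}}{\partial r}=I_x>0,\qquad 
\frac{\partial h_{x^*,x}}{\partial r}=\frac{D_{x^*}I_x-I_{x^*}D_x}{I_x^2}\,\frac{\partial u}{\partial r}>0.
$$

The observations have finite variance (see Section 6.1), and all sample sizes grow linearly. The law of the iterated logarithm thus gives $\theta^n-\mu=O(\varepsilon_n)$. Put $e^n_x=r^n_x-r^*_x$, which tends to zero. By the mean value theorem,

$$
g^n_x(r^n_x)=c^*+a^n_xe^n_x+O(\varepsilon_n),\qquad \Delta^n=1+\sum_yb^n_ye^n_y+O(\varepsilon_n), \tag{12}
$$

where $a^n_x$ and $b^n_y$ have positive limits. Let $Z^n=N^n_x-r^*_xN^n_{x^*}=N^n_{x^*}e^n_x$. Below, $n$ is large and the $C_i$ are positive constants.

If $x$ is sampled, then $\Delta^n\le1$, so (12) gives some $y$ with $e^n_y\le C_1\varepsilon_n$. The inequality $g^n_x(r^n_x)\le g^n_y(r^n_y)$ then gives $e^n_x\le C_2\varepsilon_n$. Thus $Z^n$ increases only from values at most $C_2n\varepsilon_n$, and only by 1. As $n\varepsilon_n$ increases to infinity, $Z^n\le C_2n\varepsilon_n+O(1)$. It follows that $e^n_x\le C_3\varepsilon_n$ for all $x$ and all large $n$.

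If $x^*$ is sampled, then $\Delta^n>1$. Together with (12) and the upper bounds just proved, this gives $e^n_x\ge-C_4\varepsilon_n$ for every $x$. Thus $Z^n$ decreases only from values at least $-C_4n\varepsilon_n$, and only by $r^*_x$. Hence $Z^n\ge-C_4n\varepsilon_n-O(1)$.

We conclude that $e^n_x=O(\varepsilon_n)$. The claims follow from (12) and the identities in the proof of Theorem 4.3. $\square$

## 5 Conclusion

The convergence of BOLD comes from two monotone functions. The pairwise exponent $g_x$ and the total balance term $h_x$ both increase with the sample size of $x$ relative to that of the best alternative. Comparing these ratios directly with their targets removes the need to estimate how long the algorithm waits between samples.

The proof of Theorem 4.2 uses no other feature of rate functions. It applies to any consistent rule of the same form whose estimated functions are strictly increasing and converge pointwise to continuous, strictly increasing limits for which (5)–(6) is solvable. It may therefore be useful for other algorithms built on the BOLD template.

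## References

Bandyopadhyay, A., Juneja, S. & Agrawal, S. (2024), 'Optimal top-two method for best arm identification and fluid analysis', *Advances in Neural Information Processing Systems* 37. arXiv:2403.09123.

Chen, Y. & Ryzhov, I. O. (2019), 'Complete expected improvement converges to an optimal budget allocation', *Advances in Applied Probability* 51(1), 209–235.

Chen, Y. & Ryzhov, I. O. (2023), 'Balancing optimal large deviations in sequential selection', *Management Science* 69(6), 3457–3473.

Garivier, A. & Kaufmann, E. (2016), 'Optimal best arm identification with fixed confidence', *Proceedings of the 29th Conference on Learning Theory*.

Glynn, P. W. & Juneja, S. (2004), 'A large deviations perspective on ordinal optimization', *Proceedings of the 2004 Winter Simulation Conference*, 577–585.

Jourdan, M., Degenne, R., Baudry, D., de Heide, R. & Kaufmann, E. (2022), 'Top two algorithms revisited', arXiv:2206.05979.

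Jourdan, M., Degenne, R. & Kaufmann, E. (2023), 'An ε-best-arm identification algorithm for fixed-confidence and beyond', arXiv:2305.16041.

Li, Y. & Gao, S. (2022), 'Convergence rate analysis for optimal computing budget allocation algorithms', arXiv:2211.14722.

Li, Z. & Wan, Y. (2026), 'Large deviations in ranking and selection: Limits and value of targeting rate-optimal sample allocations', arXiv:2611.41669.

Qin, C. & You, W. (2023), 'Dual-directed algorithm design for efficient pure exploration', arXiv:2310.19319.

Rockafellar, R. T. (1970), *Convex Analysis*, Princeton University Press.

Russo, D. (2020), 'Simple Bayesian algorithms for best-arm identification', *Operations Research* 68(6), 1625–1647.

You, W., Qin, C., Wang, Z. & Yang, S. (2023), 'Information-directed selection for top-two algorithms', *Proceedings of the 36th Conference on Learning Theory*.

## 6 Appendix: proofs

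We use one elementary fact twice. Let $f(u,p)$ be continuous, and strictly increasing in $u\in U$. If $f(u_0,p_0)=0$, then for small $\eta>0$ the signs of $f(u_0\pm\eta,p)$ persist for $p$ near $p_0$. Hence the set of $p$ for which $f(\cdot,p)$ has a root is open, and the root is continuous in $p$.

### 6.1 Proof of Lemma 2.1

Omit the subscript $x$, and let primes denote derivatives in $\gamma$. By the fact above, the set $G$ of pairs $(\gamma,\theta)$ for which $D(v;\theta)=\gamma$ has a root $v\in U$ is open, and $v=v(\gamma;\theta)$ is continuous on $G$.

The function $\Psi(\cdot\,;\theta)$ is proper and convex, and is lower semicontinuous by Fatou's lemma. Any such function is the conjugate of its conjugate (Rockafellar, 1970, Theorem 12.2). On $G$ we therefore have

$$
\Psi(\gamma;\theta)=\sup_u\,\{\gamma u-I(u;\theta)\}=\gamma v-I(v;\theta). \tag{13}
$$

Thus the moment-generating function $m=e^{\Psi}$ is finite and jointly continuous on $G$. Being finite on an open set, it is smooth in $\gamma$ there. Since $(0,\theta)\in G$, all moments are finite.

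By (13), $\gamma$ attains the supremum defining $I(v;\theta)$, so $\Psi'=v$. In other words, $D(\cdot\,;\theta)$ is the inverse of $\Psi'(\cdot\,;\theta)$. Moreover, $\Psi''=m''/m-v^2$ is the variance of an exponentially tilted distribution. It is positive, because a point mass would have $I=\infty$ away from its mean. Hence

$$
J(u;\theta)=1/\Psi''(D(u;\theta);\theta)>0,
$$

and it remains to check that $m''$ is jointly continuous. With $W$ denoting one observation, consider

$$
S_t=\frac{m(\gamma+t;\theta)-2m(\gamma;\theta)+m(\gamma-t;\theta)}{t^2}
=\sum_{k\ge1}\frac{2t^{2k-2}}{(2k)!}\,E_\theta\!\left[W^{2k}e^{\gamma W}\right].
$$

The first term is $m''$ and all terms are nonnegative, so $0\le S_t-m''\le(t/s)^2S_s$ for $0<t\le s$. On a compact subset of $G$, take $s$ small enough that shifts of $\gamma$ by at most $s$ remain in $G$. Then every $S_t$ with $t\le s$ is continuous there, and $S_s$ is bounded. Thus $m''$ is a locally uniform limit of continuous functions. $\square$

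### 6.2 Proof of Lemma 2.2

*a)* The root of (2) is continuous in $(r,\theta)$, and hence so are $g_{y,x}$ and $h_{y,x}$. Now fix $\theta$ and suppress it. Let $r<\tilde r$ have roots $u$ and $\tilde u$. Since $D_x>0$ on $(\theta_x,\theta_y)$, increasing $r$ raises the left side of (2) there, so $\tilde u<u$. On that interval, $I_y$ is positive and strictly decreasing, while $I_x$ is positive and strictly increasing. This gives $h_{y,x}(r)<h_{y,x}(\tilde r)$. Since $u$ is a minimizer, we also have

$$
g_{y,x}(r)\le I_y(\tilde u)+rI_x(\tilde u)<g_{y,x}(\tilde r).
$$

*b)* By Lemma 2.1, each $J_x$ lies between two positive constants on $H\times H$. Integrating once and twice from $u=\theta$ gives

$$
I_x(u;\theta)\asymp(u-\theta)^2\asymp D_x(u;\theta)^2\qquad\text{on }H\times H.
$$

At the root of (2), it follows that $h_{y,x}\asymp(D_y/D_x)^2=r^2$. Likewise,

$$
g_{y,x}\asymp\min_{u\in H}\left\{(u-\theta_y)^2+r(u-\theta_x)^2\right\}=\frac{r}{1+r}(\theta_y-\theta_x)^2.\qquad\square
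$$

### 6.3 Proof of Lemma 2.3

We reduce the system to one equation, as in Garivier & Kaufmann (2016, Theorem 5). By Lemma 2.2, $g_x$ is an increasing homeomorphism from $(0,\infty)$ onto a bounded interval $(0,c_x)$, and $h_x$ is an increasing homeomorphism of $(0,\infty)$ onto itself. The positive solutions of (6) are exactly $r_x=g_x^{-1}(c)$ with $0<c<\min_xc_x$. On this interval, the function

$$
c\mapsto\sum_{x\ne x^*}h_x\big(g_x^{-1}(c)\big)
$$

is continuous and strictly increasing, with limits $0$ and $\infty$ at the two ends. It therefore equals 1 at exactly one point. $\square$
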